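\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbf{R}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\ee}{\mathsf{e}}
\newcommand{\cc}{\mathsf{c}}
\newcommand{\an}{\mathsf{a}_n}
\newcommand{\DD}{\mathsf{D}}
\newcommand{\rn}{\mathfrak{r}_n}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\jb}[1]{\langle #1\rangle}

\title[Diffusion matrix of a diffusion plus noise]{The minimax rate for the diffusion matrix of a periodic ergodic diffusion plus noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A $d$-dimensional uniformly elliptic diffusion with periodic coefficients is sampled $n$ times, with step $h\to0$ and horizon $T=nh\to\infty$, under additive noise. The diffusion matrix is $r$-H\"older with $r>d+4$, the drift is unknown and $(r-1)$-H\"older, and the noise has an unknown symmetric law with all moments. We estimate the diffusion matrix in $L^2$ at the rate
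\[
\big(Th^{-1/2}\big)^{-\frac{r}{2r+d}}
+\Big(\frac{h^{1/2}}{\log(e+Th^{(2r+d-2)/4})}\Big)^{\frac r2}
+T^{-\frac{r}{d-2}}\mathbf 1_{\{d\ge3\}},
\]
with bounds for all moments of the error. Under Gaussian noise this rate is optimal up to a constant, even if the drift is known to vanish. We assume $h\log^4n\to0$ and, for $d\le2$, that $T$ exceeds some positive power of $1/h$.
\end{abstract}

\maketitle

\section{Introduction}

Let $X$ be the $d$-dimensional diffusion process
\[
\mathrm dX_t=b(X_t)\dd t+A(X_t)^{1/2}\dd w_t,\qquad X_0=x_0,
\]
driven by a Wiener process $w$ independent of the initial value $x_0$. The drift $b$ and the diffusion matrix $A$ are unknown functions. They are $2\pi$-periodic in each coordinate, so that $X$ modulo $2\pi$ is ergodic.

The path is hidden, and the data are
\[
Y_{ih_n}=X_{ih_n}+\varepsilon_{ih_n},\qquad i=0,\dots,n,
\]
where $h_n\to0$ and $T_n=nh_n\to\infty$. The errors are i.i.d.\ and independent of $X$, and their law is unknown. We ask how accurately the function $A$ can be recovered.

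For parametric coefficients on $\R^d$, Nakakita and Uchida \cite{NUa,NUb} build quasi-likelihoods from means of $p_n$ consecutive observations. With their fastest choice $p_n=h_n^{-1/2}$ there are
\[
k_n=T_nh_n^{-1/2}
\]
such local means. Their estimators of the diffusion parameter converge at the rate $k_n^{-1/2}$ together with all moments, under a balance condition that includes $nh_n^{3/2}\to0$. They explain this rate by regarding the local means as $k_n$ observations without noise. If that picture held without a parametric model and without the balance condition, an $r$-smooth $A$ would be estimable at the rate $k_n^{-r/(2r+d)}$. We determine when the picture holds and what replaces it otherwise.

Without noise, nonparametric estimation of the diffusion coefficient is treated in \cite{Hof,CGR,GHR} for scalar processes and in \cite{HR} for an isotropic multidimensional model. With noise and a fixed horizon, the parametric rate is due to \cite{GJ} and pre-averaging is developed in \cite{Jac}. Optimal rates for volatility as a function of \emph{time} are obtained in \cite{MS,HMS,Rei}. In our problem the argument of $A$ is the state, which is itself hidden. For ergodic diffusions plus noise, parametric contrasts go back to \cite{Fav}. The closest nonparametric works are those of Schmisser \cite{Sch11,Sch12} and of Maillet and Szymanski \cite{MSz}. Schmisser bounds the risk of least squares estimators of the drift and diffusion coefficient of a scalar process, based on local means. Maillet and Szymanski give upper bounds for the invariant density when $A=I_d$ and the noise is Gaussian with known variance; they combine pre-averaging, Richardson extrapolation and deconvolution. We know of no published matching bounds for a state-dependent diffusion matrix under noise.

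Our result is that, for $A\in C^r$, $b\in C^{r-1}$ and $r>d+4$, and under the assumptions of Section 2, the minimax rate in $L^2$ is
\begin{equation}\label{rate}
\rn=k_n^{-\frac r{2r+d}}
+\Big(\frac{h_n^{1/2}}{\log(e+N_n)}\Big)^{\frac r2}
+T_n^{-\frac r{d-2}}\mathbf 1_{\{d\ge3\}},
\qquad N_n=k_nh_n^{(2r+d)/4}.
\end{equation}
The upper bound is uniform in the drift and in the noise law. The lower bound holds for zero drift and known Gaussian noise. There are three regimes.
\begin{itemize}
\item If $d\ge3$ and $T_n\le k_n^{(d-2)/(2r+d)}$, the rate is set by the regions that the path has not visited.
\item For longer horizons with $N_n\le1$, the data are worth $k_n$ observations without noise.
\item If $N_n\ge1$, the rate is set by the uncertainty $h_n^{1/4}$ about the position of $X_t$. A longer horizon then helps only logarithmically.
\end{itemize}
For a given number of observations, the best step is $h_n\asymp n^{-4/(2r+d+2)}$, far outside the balance condition above. It gives the rate $n^{-r/(2r+d+2)}$.

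Two arguments carry the proof. For the upper bound we thin the sample at random before averaging, with a mean gap of $z\ge1$ steps. The expected statistics are analytic in $z$, and we control them on a disc that almost reaches $z=0$, although $A$ varies and the process is not reversible. We can then extrapolate towards a sampling frequency higher than the one observed. Degrading data in order to extrapolate backwards is the idea of simulation-extrapolation \cite{CS}, and analytic continuation in a disc plays a similar role in population recovery \cite{MoS}. For the lower bound we show that the phase of a fast oscillation of $A$ has an exponentially small effect on the exact likelihood. There we solve a Hamilton--Jacobi equation in a weighted Fourier algebra, in the spirit of \cite{BK}.

\section{Notation and assumptions}

The following notation is used throughout.
\begin{itemize}
\item We often write $h,T,N$ for $h_n,T_n,N_n$. All statements are for large $n$.
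\item The torus $\R^d/(2\pi\Z)^d$ carries the normalised Lebesgue measure. Its $L^2$-norm, and the corresponding operator norm, are written $\|\cdot\|$. For a random variable, $\|\cdot\|_m$ is the $L^m(P)$-norm, where $m\ge2$.
\item $\ee_\xi(x)=e^{\ii\xi\cdot x}$ and $\jb\xi=1+|\xi|$. The Fourier coefficient of a function or measure $f$ at $\xi\in\Z^d$ is $[f]_\xi$, and $\Pi_Kf=\sum_{|\xi|\le K}[f]_\xi\ee_\xi$. The Laplacian is $\triangle$.
\item For real $t>0$, $C^t$ is the periodic H\"older space, with a Lipschitz condition on the derivatives of order $t-1$ if $t$ is an integer. By Jackson's theorem, $f\in C^t$ is within $CK^{-t}\|f\|_{C^t}$, uniformly, of a trigonometric polynomial with spectrum in $\{|\xi|\le K\}$.
\item $\theta=(A,b)$, and $L=\frac12\sum A^{(i,l)}\partial_i\partial_l+b\cdot\nabla$ is the generator. The invariant density on the torus is $\nu=\nu_\theta$, and $\nu(f)=\int f\nu$. We put
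\[
\cc_0=1,\quad \cc_1=b,\quad \cc_2=A,\qquad \iota_0=\iota_2=0,\quad\iota_1=1.
\]
\item $C$ and $c$ are positive constants depending only on $d$ and on $r,M,M_2,\epsilon_0$ below; in the lower bounds they also depend on the noise covariance. The constants hidden in $\lesssim$ and $\asymp$ may further depend on $m$, on the sequence $(M_l)$ and on the tuning constants $\gamma_1,\gamma_2$.
\end{itemize}

Fix $r>d+4$ and $M>\sqrt d$.
\begin{itemize}
\item[{[A1]}] $\theta$ belongs to the set $\Theta$ of periodic pairs with $A$ symmetric, $A\ge M^{-1}I_d$ and $\|A\|_{C^r}+\|b\|_{C^{r-1}}\le M$. The law of $x_0$ is arbitrary.
\item[{[A2]}] $\varepsilon_0$ and $-\varepsilon_0$ have the same law, and $\E|\varepsilon_0|^l\le M_l<\infty$ for every $l\in\mathbf N$.
\item[{[A3]}] $T_n\to\infty$ and $h_n\log^4n\to0$. If $d\le2$, then also $T_n\ge k_n^{\epsilon_0}$ for some $\epsilon_0\in(0,1)$.
\end{itemize}
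Put $d_*=d-2$ if $d\ge3$, and $d_*=\epsilon_0$ if $d\le2$. In both cases $T^{-r/d_*}\le\rn$.

\begin{remark}
The noise need not have a density, and its covariance may be singular. No condition of the form $nh_n^a\to0$ is imposed. The horizon condition for $d\le2$ is the one in \cite{NUb}. Periodicity replaces the ergodicity assumptions on $\R^d$ made there.
\end{remark}

\begin{remark}\label{facts}
We use the following standard facts, which hold uniformly over $\Theta$. By the Gaussian bounds of \cite{Aro}, the transition density on the torus is at most $Ct^{-d/2}$ for $t\le1$, and at least $c$ for $t=1$. Hence the process is uniformly geometrically ergodic and $c\le\nu\le C$. Fix a number
\[
s\in\big(d+1,\ \min\{d+2,\,r-3\}\big).
\]
Schauder's estimates give $\|\nu\|_{C^s}\le C$.
\end{remark}

\section{Minimax analysis}

We begin with the estimator. For small constants $\gamma_1,\gamma_2\in(0,1)$, set
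\begin{gather*}
p=\lceil h^{-1/2}\rceil,\qquad \Delta=ph,\qquad J=\lfloor n/(10p)\rfloor,\qquad
z_0=\frac1{2+\gamma_1\log(1+N)},\\
K=\Big(\frac{\gamma_2}{z_0\Delta}\Big)^{1/2},\qquad
K_0=\min\big\{k_n^{1/(2r+d)},\,K/2\big\}.
\end{gather*}
Then $J\asymp k_n\asymp T/\Delta$. Since $k_n^{1/(2r+d)}=h^{-1/4}N^{1/(2r+d)}$, the quantity $K_0^{-r}$ has the order of the sum of the first two terms of \eqref{rate}. By [A3], $pz_0^2\to\infty$, and therefore
\begin{equation}\label{scales}
z_0hK^2\le\frac1p,\qquad hK^2\le z_0,\qquad z_0K\to\infty,\qquad
\frac{K^2}p\le\frac1{z_0},\qquad K\le h^{-3/8}.
\end{equation}

\emph{Thinned local means.} For $z\in[1,2]$, let $g_1,\dots,g_{5p}$ be i.i.d., independent of the data, with $P(g_i=1)=2-z$ and $P(g_i=2)=z-1$. Write $\E^z$ for the average over these gaps, and $\tau_i=g_1+\dots+g_i$. For $0\le j<J$ and $0\le l\le4$, define
\begin{gather*}
\bar Y_{j,l}=\frac1p\sum_{i=lp+1}^{(l+1)p}Y_{(10pj+\tau_i)h},\\
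U_j^0=1,\qquad U_j^1=\frac{\bar Y_{j,3}-\bar Y_{j,2}}{z\Delta},\qquad
U_j^2=\frac{(\bar Y_{j,4}-\bar Y_{j,1})(\bar Y_{j,3}-\bar Y_{j,2})^{\top}}{z\Delta}.
\end{gather*}
The means $\bar X_{j,l}$ are defined in the same way from $X$.

\emph{The noise law.} Let $\phi(\omega)=\E\cos(\omega\cdot\varepsilon_0)$ and $Q=\lceil(r-1)/2\rceil$. For $|\omega|\le K/p$, let $\hat\psi(\omega)$ be the point of $[1-M_2|\omega|^2,1]$ nearest to
\[
\frac1{n-Q+1}\sum_{i=0}^{n-Q}\sum_{l=1}^Q(-1)^{l-1}\binom Ql\cos\big(\omega\cdot(Y_{(i+l)h}-Y_{ih})\big).
\]
This estimates $\phi(\omega)^2$. For $q=0,1,2$ and $\xi\in\Z^d$ with $|\xi|\le K$, put
\[
\hat S_\xi^q(z)=\hat\psi(\xi/p)^{-p/2}\,\frac1J\sum_{j=0}^{J-1}\E^z\big[\ee_{-\xi}(\bar Y_{j,0})\,U_j^q\big].
\]
Let $S_\xi^q(\theta,z)$ be the expectation of $\E^z[\ee_{-\xi}(\bar Y_{0,0})U_0^q]$ when there is no noise and $X_0$ has the invariant law.

\emph{Extrapolation and contrast.} Lemma \ref{extrap} constructs an explicit functional $\mathcal EF=\sum_l\varpi_lF(z_l)$ with nodes in $[1,2]$. Define
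\begin{gather*}
\hat S^q=\sum_{|\xi|\le K}\mathcal E[\hat S^q_\xi]\,\ee_\xi,\qquad
S^q(\theta)=\sum_{|\xi|\le K}\mathcal E[S^q_\xi(\theta,\cdot)]\,\ee_\xi,\\
\Psi^q(\theta)=\Pi_{K_0}\big\{\hat S^q-S^q(\theta)-\cc_q\,(\hat S^0-S^0(\theta))\big\},\\
\mathbb H_n(\theta)=\|\Psi^2(\theta)\|+K^{-1}\|\Psi^1(\theta)\|.
\end{gather*}
For the topology of uniform convergence with two derivatives, $\Theta$ is compact and $\mathbb H_n$ is continuous. Let $\hat\theta_n=(\hat A_n,\hat b_n)$ be a measurable minimiser of $\mathbb H_n$ over $\Theta$.

\begin{theorem}\label{main}
Let $r>d+4$, assume [A3], and let $\rn$ be given by \eqref{rate}.
\begin{enumerate}
\item If $\gamma_1$ and $\gamma_2$ are small enough, then for every $m\ge2$
\[
\limsup_{n\to\infty}\ \rn^{-m}\sup\E\big[\|\hat A_n-A\|^m\big]<\infty,
\]
where the supremum is over all models satisfying [A1] and [A2].
\item Let $b=0$, and let the noise be $N_d(0,\Lambda)$ with a known positive definite $\Lambda$. Then
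\[
\liminf_{n\to\infty}\ \rn^{-2}\inf_{\tilde A_n}\sup\E\big[\|\tilde A_n-A\|^2\big]>0.
\]
The infimum is over all estimators, and the supremum is over $(A,0)\in\Theta$ and the laws of $x_0$.
\end{enumerate}
\end{theorem}

Thus $\rn$ is the minimax rate whenever the class [A2] contains a nondegenerate Gaussian law.

\begin{corollary}
Under [A3] we have $\rn\gtrsim n^{-r/(2r+d+2)}$. The two sides have the same order if and only if $h_n\asymp n^{-4/(2r+d+2)}$.
\end{corollary}

\begin{proof}
We have $h^{1/4}=(N/n)^{1/(2r+d+2)}$. So the first two terms of \eqref{rate} sum to $n^{-r/(2r+d+2)}$ times a positive continuous function of $N$, which diverges as $N\to0$ and as $N\to\infty$. If $N\asymp1$, then [A3] holds and the third term is negligible.
\end{proof}

\begin{remark}
The estimator uses $r$, $M$ and $M_2$; we make no claim about adaptation or computational cost. The lower bound does not exclude faster rates for a particular non-Gaussian noise law. The restriction $r>d+4$ comes from Lemma \ref{stab}, and we do not claim that it is necessary.
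\end{remark}

In the proofs, $\an$ denotes a quantity $e^{C/z_0}=e^{2C}(1+N)^{C\gamma_1}$ in which $C$ is enlarged finitely many times. We choose $\gamma_1$ so that $C\gamma_1\le1/4$ for the final $C$. Since $K_0^{2r+d}/k_n\lesssim\min\{1,N^{-1}\log^{r+d/2}(e+N)\}$, we obtain
\begin{equation}\label{balance}
\an K_0^{d/2}k_n^{-1/2}\lesssim K_0^{-r}.
\end{equation}

\subsection{Evaluation for the latent process}

\begin{lemma}\label{basic}
\begin{enumerate}
\item[(a)] For $\theta,\theta'\in\Theta$, $\|\nu_\theta-\nu_{\theta'}\|_{H^1}\le C(\|A-A'\|_{H^1}+\|b-b'\|)$.
\item[(b)] Let $\mathcal H_j$ be generated by $X$ and the noise up to time $10j\Delta$. Let $W_j$ be $\mathcal H_{j+1}$-measurable, with $\E[W_j|\mathcal H_j]=v(X_{10j\Delta})$ for a bounded periodic $v$. Then
\[
\Big\|\frac1J\sum_{j<J}W_j-\nu(v)\Big\|_m\lesssim k_n^{-1/2}\Big(\max_j\|W_j\|_m+\Delta^{-1/2}\|v\|_\infty\Big).
\]
\end{enumerate}
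\end{lemma}

\begin{proof}
(a) Write $\nu'-\nu=\nu u$, so that $\nu(u)=0$. Invariance of $\nu$ and $\nu'$ gives
\[
\tfrac12\nu(\nabla u\cdot A\nabla u)=-\nu(uLu)=\nu'\big((L'-L)u\big).
\]
After one integration by parts, the right side is at most $C(\|A-A'\|_{H^1}+\|b-b'\|)\|\nabla u\|$. Poincar\'e's inequality concludes.

(b) Apply Burkholder's inequality to $W_j-v(X_{10j\Delta})$. Split the remaining sum into $O(1/\Delta)$ progressions whose time spacing lies in $[1,2]$. For each of these chains, the Poisson equation for $v-\nu(v)$ has a solution bounded by $C\|v\|_\infty$. Each progression therefore contributes $O(T^{1/2}\|v\|_\infty)$ in $L^m$.
\end{proof}

Let $\mu$ be the normalised occupation measure of $X$ on the torus up to time $10J\Delta$. The next lemma accounts for the regions that the path misses.

\begin{lemma}\label{sampling}
Let $t\in\{r-1,r\}$. There is a random variable $\mathcal R_t$ with $\|\mathcal R_t\|_m\lesssim T^{-t/d_*}$ for all $m$ such that, simultaneously for all real $f$ with $\|f\|_{C^t}\le2M$,
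\[
\|f\|\le C\big(\|\Pi_{K_0}(f\mu)\|+K_0^{-t}+\mathcal R_t\big).
\]
\end{lemma}

\begin{proof}
Let $v$ be supported in a cube of side $\ell$, with $|v|\le1$ and $\ell^{d_*}T\ge1$. By Remark \ref{facts},
\[
\sup_x\E_x\int_0^1|v(X_u)|\dd u\le\int_0^1\min\{1,C\ell^du^{-d/2}\}\dd u\le C\ell^{d-d_*}=:G.
\]
Put $I_i=\int_i^{i+1}v(X_u)\dd u$ for $i\ge1$, and condition on the past at time $i-1$. The conditional mean of $I_i$ is a function of $X_{i-1}$ bounded by $C\ell^d$. For an integer $l\ge2$, ordering the $l$ time variables and using the Markov property bounds the conditional moment of $|I_i|^l$ by $C\,l!\,\ell^dG^{l-1}$.

Apply the Burkholder--Rosenthal inequality \cite{Bur} to the conditionally centred $I_i$, separately for even and odd $i$. Treat the conditional means as in Lemma \ref{basic}(b). The two end intervals contribute $O(G)$ in $L^m$. For integer $m$ this gives
\[
T\|\mu(v)-\nu(v)\|_m\lesssim(T\ell^dG)^{1/2}+(T\ell^dG^{m-1})^{1/m}+T^{1/2}\ell^d+G
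\lesssim T\ell^d(\ell^{d_*}T)^{-1/2}.
\]
Call a dyadic cube $B\subset[0,2\pi)^d$ \emph{good} if $\frac12\nu(P^21_B)\le\mu(P^21_B)\le2\nu(P^21_B)$ for all polynomials $P$ of degree at most $r$. Apply the last display to products of monomials rescaled to $B$. It follows that, for every $m$, a cube of side $\ell$ fails to be good with probability $\lesssim(\ell^{d_*}T)^{-m}$.

If $[0,2\pi)^d$ is not good, put $\mathcal R_t=1$. Otherwise start from it, and subdivide a cube whenever its side exceeds $T^{-1/d_*}$ and all its children are good. This ends in a partition into good cubes. Let $\ell(x)$ be the side of the cube containing $x$, and put $\mathcal R_t^2=\int\ell(x)^{2t}\dd x$. The probability bound shows that $T^{1/d_*}\ell(x)$ has bounded moments of every order, uniformly in $x$. Hence $\|\mathcal R_t\|_m\lesssim T^{-t/d_*}$.

Replacing $f$ by its Taylor polynomial on each cube gives $\|f\|^2\le C\mu(f^2)+C\mathcal R_t^2$. Let $f^\flat$ be Jackson's approximation of $f$ with spectrum in $\{|\xi|\le K_0\}$. Then
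\[
\mu(f^2)=\mu(f^\flat f)+\mu\big((f-f^\flat)f\big)
\le(\|f\|+CK_0^{-t})\,\|\Pi_{K_0}(f\mu)\|+CK_0^{-t}\mu(f^2)^{1/2}.
\]
The two inequalities imply the claim.
\end{proof}

\subsection{Evaluation for thinned local means}

We now let $z$ range over the disc
\[
\mathbb D=\{z\in\mathbf C:|z-1|\le1-z_0/2\},\qquad\text{and put}\quad \Gamma=\Gamma(z)=2|z|/z_0\ge1.
\]
We also allow complex triples $\vartheta=(A,b,\nu)$. Here $A$ is symmetric, $A$ and $b$ are twice continuously differentiable, and $\nu$ is any continuous function. For $1\le\kappa\le K$ let
\[
|\vartheta|_\kappa=\sum_{i=0}^2\kappa^{-i}\big(\|\nabla^iA\|_\infty+\kappa^{-1}\|\nabla^ib\|_\infty\big)+\|\nu\|_\infty .
\]
Let $\mathcal C$ be the convex hull of $\{(A,b,\nu_\theta):\theta\in\Theta\}$. For $\omega\in\mathbf C^d$, define the following operators on periodic functions:
\[
L_\omega f=\ee_{-\omega}L(\ee_\omega f),\qquad P_\omega=e^{hL_\omega},\qquad R_\omega=(2-z)P_\omega+(z-1)P_\omega^2 .
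\]

\begin{lemma}\label{oper}
There is $c_1>0$ with the following property. Let $z\in\mathbb D$, $\epsilon=c_1/\Gamma$ and $\vartheta_0\in\mathcal C$. If $|\vartheta-\vartheta_0|_K<\epsilon$ and $|\operatorname{Im}\omega|<\epsilon K$, then
\[
\|R_\omega\|\le1+C/p,\qquad \sup_{0\le u\le2h}\|e^{uL_\omega}\|\le C.
\]
On this set $R_\omega$ is holomorphic in $(\vartheta,\omega)$.
\end{lemma}

\begin{proof}
Put $\nabla'=\nabla+\ii\operatorname{Re}\omega$ and $H=-\frac12\nabla'\cdot A_0\nabla'$, a nonnegative self-adjoint operator. Let $V=L_\omega+H$. By \eqref{scales}, $\epsilon K\to\infty$ uniformly in $z$. Hence $V$ and its formal adjoint are differential operators in $\nabla'$ whose coefficients of order $i=0,1,2$ are bounded by $C\epsilon K^{2-i}$. Elliptic regularity for $H$ is uniform in $\operatorname{Re}\omega$, which can be reduced modulo $\Z^d$ by a unitary conjugation. Therefore
\begin{equation}\label{rel}
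\|Vf\|+\|V^*f\|\le C\epsilon\|(H+K^2)f\|.
\end{equation}

We use the Heinz--Kato inequality \cite{Kat}: if $B\ge0$ is self-adjoint and $\|Ef\|,\|E^*f\|\le\|Bf\|$ for all $f$ in its domain, then $|\langle Ef,f'\rangle|\le\|B^{1/2}f\|\|B^{1/2}f'\|$. Applied to \eqref{rel} with $c_1$ small, it gives $\operatorname{Re}\langle L_\omega f,f\rangle\le K^2\|f\|^2$. This proves the semigroup bound.

Let $\zeta$ run over the boundary of the sector $\{|\arg(\zeta+1/h)|\le\pi/4\}$. For $x\ge0$ we have $|\zeta-x|\ge c(|\zeta|+x+1/h)$. Set $D_0=1-e^{-hH}$ and $B=D_0+hK^2$. By \eqref{rel} and the spectral theorem,
\[
\|V(\zeta-H)^{-1}f\|\le C\epsilon\|Bf\|\le\tfrac12\|f\|.
\]
So $(\zeta+L_\omega)^{-1}$ is given by a Neumann series, is holomorphic in $(\vartheta,\omega)$, and has norm at most $C/|\zeta|$. Integrate the resolvent identity against $e^{-h\zeta}$, and do the same for the adjoint. The operator $E=P_\omega-e^{-hH}$ then satisfies
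\[
\|Ef\|+\|E^*f\|\le C\epsilon\|Bf\|.
\]

Now write $R_\omega=R^0+zE+(z-1)(E^2-D_0E-ED_0)$, where $R^0=(1-D_0)(1-(z-1)D_0)$. The Heinz--Kato inequality gives
\[
|\langle(R_\omega-R^0)f,f'\rangle|\le C\epsilon\big(|z|\,\|B^{1/2}f\|\|B^{1/2}f'\|+\|Bf\|\|Bf'\|\big).
\]
Also $|\langle R^0f,f'\rangle|\le\||R^0|^{1/2}f\|\,\||R^0|^{1/2}f'\|$. The operators $|R^0|$ and $B$ are functions of $D_0$, so the Cauchy--Schwarz inequality yields
\[
\|R_\omega\|\le\sup_{0\le y\le1}\Big\{(1-y)|1-(z-1)y|+C\epsilon|z|(y+hK^2)+C\epsilon(y+hK^2)^2\Big\}.
\]
The first term is at most $1-z_0y/2-y^2/2$. Moreover $\epsilon|z|=c_1z_0/2$ and $\epsilon\le c_1$. For small $c_1$ the supremum is thus at most $1+C(z_0hK^2+h^2K^4)$, and \eqref{scales} concludes.
\end{proof}

\begin{lemma}\label{stab}
Each $S^q_\xi(\theta,\cdot)$ extends holomorphically to $z\ne0$. Put
\[
\rho^q(\theta,z)=\sum_{|\xi|\le K}\big(S^q_\xi(\theta,z)-[\cc_q\nu]_\xi\big)\ee_\xi,\qquad
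\DD(\theta,\theta')=\|A-A'\|+K^{-1}\|b-b'\|.
\]
Then for $z\in\mathbb D$, $\theta,\theta'\in\Theta$ and $|\xi|\le K$,
\begin{align}
|S^q_\xi(\theta,z)|&\le C\Gamma^{d+6}\jb\xi^{\iota_q-s},\label{decay}\\
\|\rho^q(\theta,z)-\rho^q(\theta',z)\|&\le C\gamma_2\Gamma^{d+6}K^{\iota_q}\big(\DD(\theta,\theta')+K^{-r}\big).\label{lip}
\end{align}
\end{lemma}

\begin{proof}
\emph{Step 1: a generating function.} Write $\bar X_{0,3}-\bar X_{0,2}$ and $\bar X_{0,4}-\bar X_{0,1}$ as combinations of the increments $X_{\tau_ih}-X_{\tau_{i-1}h}$, with weights $a_i$ and $a_i'$ respectively. These weights lie in $[0,1]$, do not depend on the gaps, and vanish for $i\le p$. Since $a_i'=1$ whenever $a_i>0$, we have $\sum_ia_i=\sum_ia_ia_i'=p$. For $\alpha,\alpha'\in\mathbf C^d$ put
\[
\omega_i=-\frac{(p+1-i)_+}p\,\xi+a_i\alpha+a_i'\alpha',\qquad
\mathsf R_i=R_{\omega_1}\cdots R_{\omega_i},\qquad
\mathsf G=\int\nu\,\ee_{-\xi}\,\mathsf R_{5p}1 .
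\]
Suppose that $\vartheta=(A,b,\nu_\theta)$, $z\in[1,2]$ and $\alpha,\alpha'$ are real. By the Markov property, $\mathsf G$ is the stationary mean of
\[
\exp\ii\big\{-\xi\cdot\bar X_{0,0}+\alpha\cdot(\bar X_{0,3}-\bar X_{0,2})+\alpha'\cdot(\bar X_{0,4}-\bar X_{0,1})\big\}.
\]
Hence, at $\alpha=\alpha'=0$,
\[
S^0_\xi=\mathsf G,\qquad S^1_\xi=-\frac{\ii\,\partial_\alpha\mathsf G}{z\Delta},\qquad
S^2_\xi=-\frac{\partial_{\alpha'}\partial_\alpha^{\top}\mathsf G}{z\Delta}.
\]
As $\mathsf G$ is a polynomial in $z$, these formulas give the extension. They also define $\rho^q_\xi(\vartheta)=S^q_\xi-[\cc_q\nu]_\xi$ for complex $\vartheta$ near $\mathcal C$.

\emph{Step 2: a bound on a complex ball.} Let $\max\{1,|\xi|\}\le\kappa\le K$ and $\vartheta_0\in\mathcal C$. Assume that $|\vartheta-\vartheta_0|_\kappa<\epsilon$ and $|\alpha|,|\alpha'|<\epsilon\kappa/2$. Lemma \ref{oper} gives $\|\mathsf R_i\|\le C$ for $i\le5p$.

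Put $t=|z|\Delta$ and $\|f\|_{(l)}=\|(\kappa^2-\triangle)^{l/2}f\|$. Then $\|L_{\omega_i}f\|_{(l)}\le C\|f\|_{(l+2)}$ for $l=0,2$. By Taylor's formula,
\[
\|(R_{\omega_i}-1-zhL_{\omega_i})f\|\le Ch^2\|f\|_{(4)}.
\]
We have $ph^2\le t^2$, because $pz_0^2\to\infty$. Telescoping therefore gives $\|(\mathsf R_i-1)f\|\le C(t\|f\|_{(2)}+t^2\|f\|_{(4)})$. Apply this to the part of $f$ with frequencies $\kappa^2+|\eta|^2\le1/t$, and apply $\|\mathsf R_i\|\le C$ to the rest. The result is
\begin{equation}\label{first}
\|(\mathsf R_i-1)f\|\le Ct\|f\|_{(2)}.
\end{equation}
Consequently the function
\[
\mathsf R_{5p}1-1-zh\sum_iL_{\omega_i}1
=\sum_i\mathsf R_{i-1}(R_{\omega_i}-1-zhL_{\omega_i})1+zh\sum_i(\mathsf R_{i-1}-1)L_{\omega_i}1
\]
has norm at most $Ct^2\kappa^4$.

Since $L_\omega1=-\frac12\omega^{\top}A\omega+\ii b\cdot\omega$, the term $zh\sum_iL_{\omega_i}1$ contributes exactly $[b\nu]_\xi$ to $S^1_\xi$ and $[A\nu]_\xi$ to $S^2_\xi$. Use Cauchy's estimates in $(\alpha,\alpha')$ for $q=1,2$, and \eqref{first} for $q=0$. We obtain
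\begin{equation}\label{ball}
|\rho^q_\xi(\vartheta)|\le C\Gamma^3z_0\Delta\,\kappa^{2+\iota_q}=C\gamma_2\Gamma^3K^{-2}\kappa^{2+\iota_q}.
\end{equation}

\emph{Step 3: translations.} Let $\vartheta^y=\vartheta(\cdot+y)$. Then $\rho^q_\xi(\vartheta^y)=e^{\ii\xi\cdot y}\rho^q_\xi(\vartheta)$. So, for a constant triple $v=(v_A,v_b,v_\nu)$, the derivative in $\vartheta$ satisfies
\[
D\rho^q_\xi(\vartheta_0^y)[v\ee_\eta]=e^{\ii(\xi-\eta)\cdot y}\,D\rho^q_\xi(\vartheta_0)[v\ee_\eta].
\]
The map $y\mapsto\vartheta_0^y$ takes values in $\mathcal C$. Since $s<r-3$, it is bounded in $C^s$ for the norm $|\cdot|_1$, and hence for $|\cdot|_\kappa$. By Cauchy's estimates, each derivative in $\vartheta$ costs a factor $C\Gamma$ in \eqref{ball}. Take the $C^s$-norm in $y$ of both sides of the last identity; this involves at most $d+3$ derivatives in $\vartheta$. We get
\[
|D\rho^q_\xi(\vartheta_0)[v\ee_\eta]|\le C\gamma_2\Gamma^{d+6}K^{-2}\kappa^{2+\iota_q}\,|v\ee_\eta|_\kappa\,\jb{\xi-\eta}^{-s}.
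\]
The same argument for $\rho_\xi^q$ itself, with $\kappa=\max\{1,|\xi|\}$, proves \eqref{decay}, because $|[\cc_q\nu]_\xi|\le C\jb\xi^{-s}$.

Now take $\kappa=\min\{K,1+|\xi|+|\eta|\}$, which is at most $C\jb\eta\jb{\xi-\eta}$. The last bound becomes at most
\[
C\gamma_2\Gamma^{d+6}K^{\iota_q}\jb{\xi-\eta}^{1-s}
\Big\{\Big(1+\frac{|\eta|}K\Big)^2\Big(|v_A|+\frac{|v_b|}K\Big)+\frac{\jb\eta}K|v_\nu|\Big\}.
\]
Integrate along the segment in $\mathcal C$ between the triples of $\theta$ and $\theta'$. Expand their difference in a Fourier series, which converges absolutely in $|\cdot|_1$. Since $s-1>d$, Young's inequality bounds the left side of \eqref{lip} by
\[
C\gamma_2\Gamma^{d+6}K^{\iota_q}\big\{\DD(\theta,\theta')+K^{-r}+K^{-1}\|\nu_\theta-\nu_{\theta'}\|_{H^1}\big\}.
\]
Here $K^{-r}$ accounts for the frequencies $|\eta|>K$ of $A-A'$ and $b-b'$. Finally use Lemma \ref{basic}(a) and $\|A-A'\|_{H^1}\le CK(\|A-A'\|+K^{-r})$.
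\end{proof}

At the observable values $z\ge1$, the factor $\Gamma^{d+6}$ in \eqref{lip} is unbounded as $N\to\infty$. Rational interpolation removes it.

\begin{lemma}\label{extrap}
There is a functional $\mathcal EF=\sum_l\varpi_lF(z_l)$ with nodes in $[1,5/4]$ such that $\mathcal E1=1$, $\sum_l|\varpi_l|\le e^{C/z_0}$, and
\[
|\mathcal EF|\le C\sup_{z\in\mathbb D}\Gamma(z)^{-d-6}|F(z)|
\]
for every Hilbert-space-valued $F$ holomorphic near $\mathbb D$.
\end{lemma}

\begin{proof}
It suffices to treat scalar $F$. Put
\[
x(z)=\frac{z-1}{1-z_0/2},\qquad x_*=-x(z_0),\qquad u(z)=\frac{x(z)+x_*}{1+x_*x(z)}.
\]
Then $u$ maps $\mathbb D$ onto the closed unit disc, and $u(z_0)=0$. Let $\bar l=\lceil4(d+7)/z_0\rceil$. For $1\le l\le\bar l$, let $z_l=1+l/(4\bar l)$ and $u_l=u(z_l)$. Since $0<x(z_l)\le1/3$ and $2/3\le x_*\le1-z_0/2$, we have $1/2\le u_l\le1-z_0/4$. Hence the Blaschke product $B(u)=\prod_l(u-u_l)/(1-u_lu)$ satisfies $|B(0)|\le2^{-d-7}$. By the residue theorem,
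\[
\mathcal E_0F:=-B(0)\sum_l\frac{F(z_l)}{u_lB'(u_l)}
=F(z_0)-\frac{B(0)}{2\pi\ii}\oint_{|u|=1}\frac{F(z(u))}{uB(u)}\dd u .
\]
Therefore $|\mathcal E_0F-F(z_0)|\le2^{-d-7}\sup_{\mathbb D}|F|$.

By M\"obius invariance, $|u_l-u_i|/|1-u_lu_i|\ge|l-i|/(8\bar l)$. Thus $|B'(u_l)|\ge(l-1)!\,(\bar l-l)!\,(8\bar l)^{1-\bar l}\ge C^{-\bar l}$, and the coefficients of $\mathcal E_0$ have total mass at most $e^{C/z_0}$.

Finally let $F_0(z)=(z_0/(2z))^{d+6}$. Then $|F_0|=\Gamma^{-d-6}\le1$ on $\mathbb D$, and $|\mathcal E_0F_0|\ge2^{-d-7}$. Take $\mathcal EF=\mathcal E_0(F_0F)/\mathcal E_0F_0$.
\end{proof}

For the true parameter $\theta$, define
\[
\beta_\eta=[\hat S^0-S^0(\theta)]_\eta-[\mu-\nu]_\eta\quad(\eta\in\Z^d),\qquad
\Xi=\sum_\eta\jb\eta^{-d-2}|\beta_\eta| .
\]

\begin{lemma}\label{stoch}
At the true parameter, $\|\mathbb H_n(\theta)\|_m+\|\Xi\|_m\lesssim K_0^{-r}$ for every $m$.
\end{lemma}

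\begin{proof}
\emph{Step 1: known noise law.} A tilde marks the statistics obtained when $\hat\psi$ is replaced by $\phi^2$. By \eqref{scales}, $\phi(\xi/p)^{-p}\le e^{CK^2/p}\le\an$ for $|\xi|\le K$.

Given the gaps, the five local means use disjoint sets of noise variables. Moreover $U_j^q$ is affine in each of the last four means, and the noise is centred. Hence integrating out the noise turns $\phi(\xi/p)^{-p}\ee_{-\xi}(\bar Y_{j,0})U_j^q$ exactly into its noise-free version.

The Burkholder--Davis--Gundy inequality and $p^{-1}\le\Delta$ give $\|U^q_j\|_m\lesssim\Delta^{-\iota_q/2}$. Condition on the past at the last time used in $\bar X_{j,0}$, and let $x$ be the value of $X$ at that time. The noise-free $U^1_j$ has conditional mean $O(1)$. By the It\^o isometry and $\E^z\sum_ia_ia_i'g_ih=z\Delta$, the noise-free $U^2_j$ has conditional mean $A(x)+O(\Delta^{1/2})$. Lemma \ref{basic}(b), applied at each node $z_l$, gives
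\begin{equation}\label{crude}
\big\|[\tilde S^q-S^q(\theta)]_\xi\big\|_m\lesssim\an T^{-1/2}\qquad(|\xi|\le K).
\end{equation}
The Fourier coefficients of $b$ are summable and $K^{-1}\lesssim\Delta^{1/2}$. So $K^{-1}\|[\tilde\Psi^1(\theta)]_\xi\|_m\lesssim\an k_n^{-1/2}$.

For $|\xi|\le K_0$, the coefficient $[\tilde\Psi^2(\theta)]_\xi$ is $\mathcal E$ applied to the centred average of
\[
W_j=\E^z\Big[\frac{\ee_{-\xi}(\bar Y_{j,0})}{\phi(\xi/p)^p}U_j^2-\sum_{|\eta|\le K}[A]_{\xi-\eta}\frac{\ee_{-\eta}(\bar Y_{j,0})}{\phi(\eta/p)^p}\Big].
\]
Here $\|W_j\|_m\lesssim\an$. Since $K_0\le K/2$, the mean $\E[W_j|\mathcal H_j]$ differs by $O(K^{d-r})$ from the conditional mean of the noise-free $\ee_{-\xi}(\bar X_{j,0})(U_j^2-A(\bar X_{j,0}))$. It is therefore $O(\Delta^{1/2})$. Lemma \ref{basic}(b) gives $\|[\tilde\Psi^2(\theta)]_\xi\|_m\lesssim\an k_n^{-1/2}$.

For $|\eta|\le K$, apply the same lemma to
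\[
W_j=\frac{\E^z\ee_{-\eta}(\bar Y_{j,0})}{\phi(\eta/p)^p}-\frac1{10\Delta}\int_{10j\Delta}^{10(j+1)\Delta}\ee_{-\eta}(X_u)\dd u,
\]
whose conditional mean is $O(|\eta|\Delta^{1/2})$. For $|\eta|>K$, apply it to the integral alone and use $1\lesssim|\eta|\Delta^{1/2}$. In both cases $\|\tilde\beta_\eta\|_m\lesssim\an\jb\eta k_n^{-1/2}$. Minkowski's inequality and \eqref{balance} now prove the lemma for the statistics with a tilde.

\emph{Step 2: estimated noise law.} Let $|\omega|\le K/p$ and $f=\cos(\omega\cdot(\cdot-x))$. Since $2Q-2<r-1$, the function $L^Qf$ is defined, and $|L^Qf(y)|\le C|\omega|^2(1+|y-x|)$. Hence the $Q$-th difference of $u\mapsto\E_xf(X_u)$ with step $h$ is $O(|\omega|^2h^Q)$.

Consider the $i$-th inner sum in the definition of $\hat\psi$. Condition on the path up to time $ih$ and on the noise strictly before it. By the previous paragraph, the conditional mean is $\phi(\omega)^2+O(|\omega|^2h^Q)$. The conditionally centred sums are $O(|\omega|^2)$ in $L^m$, and they split into $Q+1$ martingale difference sequences. Projection onto $[1-M_2|\omega|^2,1]$, which contains $\phi(\omega)^2$, does not increase the error.

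It follows that $[\hat S^q]_\xi=e^{\zeta_\xi}[\tilde S^q]_\xi$, where $|\zeta_\xi|\le C/z_0$ and
\[
|\zeta_\xi|\le\zeta'_\xi+\zeta''_\xi,\qquad
\zeta_\xi'=C|\xi|^2h^{r/2}\le\Delta^{1/2},\qquad
\|\zeta_\xi''\|_{2m}\lesssim z_0^{-1}n^{-1/2}.
\]
Thus $|e^{\zeta_\xi}-1|\le2\zeta'_\xi+\an\zeta''_\xi$. By \eqref{decay} and Lemma \ref{extrap}, $|[S^q(\theta)]_\xi|\le C\jb\xi^{\iota_q-s}$. Together with \eqref{crude}, this gives
\[
\big\|[\hat S^q-\tilde S^q]_\xi\big\|_m\lesssim h^{r/2}\jb\xi^{2+\iota_q-s}+\an k_n^{-1/2}.
\]
The second term is handled by \eqref{balance}, as in Step 1. Since $s>d+1$ and $K\le h^{-3/8}$, the $\ell^2$-norm of the first term over $|\xi|\le K$ is at most $Ch^{r/2}K^{\iota_q+1/2}\le CK^{\iota_q-r}$. Multiplication by $\cc_q$ is convolution with a summable sequence, so it preserves both bounds. The lemma follows.
\end{proof}

\subsection{Likelihood bounds and proof of the main theorem}

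Until the proof of the theorem, $b=0$ and the noise is $N_d(0,2\lambda I_d)$ with $2\lambda I_d\le\Lambda$. This is no loss, since the statistician can add independent noise. Write $\mathfrak R_n$ for the minimax risk in Theorem \ref{main}(2). The letter $\epsilon$ now denotes a small fixed constant. We use the two-point, Assouad and Fano bounds of \cite[Chapter 2]{Tsy}.

For every large power of two $\kappa$ there is a family $\mathcal F_\kappa$ of real trigonometric polynomials with spectrum in $\{\kappa\le|\eta|\le C\kappa\}$ such that
\[
\|f\|_\infty\le C,\qquad\|f-f'\|\ge c\quad(f\ne f'),\qquad\log\#\mathcal F_\kappa\ge c\kappa^d.
\]
To obtain it, take signed sums of the periodised Meyer wavelets of one level, normalised in $L^2$, and apply the Varshamov--Gilbert lemma. Suppose that models indexed by $\mathcal F_\kappa$ have diffusion matrices at mutual distance at least $c\epsilon\kappa^{-r}$. Suppose also that their Kullback--Leibler divergences from one reference law are at most $C\epsilon^2\kappa^d$. Then, for small $\epsilon$, Fano's inequality gives $\mathfrak R_n\gtrsim\kappa^{-2r}$.

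\begin{proposition}\label{lowA}
We have $\mathfrak R_n\gtrsim k_n^{-2r/(2r+d)}$. If $d\ge3$, then also $\mathfrak R_n\gtrsim T^{-2r/(d-2)}$.
\end{proposition}

\begin{proof}
Let $\kappa\asymp k_n^{1/(2r+d)}$, $x_0=0$ and $A=(1+g)^2I_d$, where $g=\epsilon\kappa^{-r}f$ and $f\in\mathcal F_\kappa$. Define
\[
\mathrm dV_t=-h^{-1/2}V_t\dd t+g(X_t)\dd w_t,\qquad V_0=0,\qquad Z=X-V.
\]
Then $\E|V_t|^2\le C\|g\|_\infty^2h^{1/2}$ and $\mathrm dZ_t=h^{-1/2}V_t\dd t+\mathrm dw_t$. By Girsanov's theorem, the divergence of the law of $Z$ from Wiener measure is at most $(2h)^{-1}\E\int_0^T|V_t|^2\dd t$. Given $Z$, the law of the data is a mixture of Gaussian laws with means $Z_{ih}+V_{ih}$. By convexity, this adds at most $(4\lambda)^{-1}\sum_i\E|V_{ih}|^2$. So the divergence of the data from the model $g=0$ is at most $Ck_n\|g\|_\infty^2\le C\epsilon^2\kappa^d$. This proves the first claim.

For the second, divide the torus into cubes of side $\ell$. Take $x_0=0$ and $A=(1+\epsilon\ell^r\sum_B\sigma_Bf_B)^2I_d$, where $\sigma_B\in\{0,1\}$ and $f_B$ is a fixed smooth bump rescaled to the cube $B$. By pathwise uniqueness, changing $\sigma_B$ changes the law of the data, in total variation, by at most the probability of visiting $B$. In a time interval of length $\ell^2$, the expected number of visited cubes is at most $C$. Hence the average of the visiting probabilities over $B$ is at most $CT\ell^{d-2}$. Choose $\ell\asymp T^{-1/(d-2)}$ so that this is at most $1/2$. Assouad's bound gives $\mathfrak R_n\gtrsim\ell^{2r}$.
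\end{proof}

For the middle term of \eqref{rate} we change variables. Let $g=\epsilon\kappa^{-r-2}f$, where $\|f\|_\infty\le C$ and $f$ has spectrum in $\{\kappa\le|\eta|\le C\kappa\}$. Put
\begin{equation}\label{Z}
\mathrm dZ_t=\mathfrak b(Z_t)\dd t+\mathrm dw_t,\qquad
\mathfrak b=-\tfrac12(I_d+\nabla^2g)^{-1}\nabla\triangle g,\qquad X=Z+\nabla g(Z).
\end{equation}
By It\^o's formula, $X$ has zero drift and diffusion matrix $A=(I_d+\nabla^2g)^2\circ(\mathrm{id}+\nabla g)^{-1}$. Bernstein's inequality and rescaling by $\kappa$ give
\[
\|\nabla^l(A-I_d)\|_\infty\le C_l\,\epsilon\kappa^{l-r}\quad(l\ge0),\qquad
\|A-I_d-2\nabla^2g\|_\infty\le C\kappa^{-2r}.
\]
So $(A,0)\in\Theta$ for small $\epsilon$, and $\|f-f'\|\ge c$ implies $\|A-A'\|\ge c\epsilon\kappa^{-r}$.

Split the noise into two independent $N_d(0,\lambda I_d)$ parts $\varepsilon'$ and $\varepsilon''$. We give the statistician both summands of
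\[
Y_{ih}=O_i+\tilde O_i,\qquad O_i=Z_{ih}+\varepsilon_i',\qquad\tilde O_i=\nabla g(Z_{ih})+\varepsilon_i'' .
\]
Let $P_0$ be the law for $g=0$. Under $P_0$, the process $Z$ is a Brownian motion and $\tilde O$ is independent of $(Z,O)$.

\begin{proposition}\label{lowB}
If $1\le N\le h^{-1/2}$, then $\mathfrak R_n\gtrsim\big(h^{1/2}/\log(e+N)\big)^r$.
\end{proposition}

\begin{proof}
Take $f\in\mathcal F_\kappa$ with $\kappa^4h\ge1$, and let $Z_0$ be uniform on $[0,2\pi)^d$. Reveal also $Z$ at the multiples of $\bar t=h\lceil1/h\rceil$, and extend the data to complete the last block. The divergence from $P_0$ is then a sum of at most $T+1$ conditional divergences, one for each block, plus a term $O(\epsilon^2\kappa^{-2r})$ from $\tilde O_0$.

At the start of each block, $Z$ has density at most $C$ on the torus. So each conditional divergence is at most $C\,\E_0[(\E_0[\mathcal L|\mathcal O]-1)^2]$. Here $\mathcal O$ consists of $Z_0$ and the data of the first block, and $\mathcal L$ is the stochastic exponential of
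\[
\mathcal M=\int_0^{\bar t}\mathfrak b(Z_t)\cdot\mathrm dZ_t+\frac1\lambda\sum_{0<ih\le\bar t}\nabla g(Z_{ih})\cdot\tilde O_i .
\]
We regard $\mathcal M$ as the terminal value of a continuous martingale, by realising the $\tilde O_i$ as Brownian increments. Its bracket is at most $C\epsilon^2\kappa^{2-2r}$, whence $\|\mathcal L-1-\mathcal M\|_2\le C\epsilon^2\kappa^{2-2r}$. It\^o's formula for $\triangle g(Z)$ now gives
\begin{equation}\label{lin}
\mathcal L-1=\frac14\int_0^{\bar t}\triangle^2g(Z_t)\dd t+\frac1\lambda\sum_i\nabla g(Z_{ih})\cdot\tilde O_i+O_{L^2}(\epsilon\kappa^{-r}).
\end{equation}

Given $\mathcal O$, the coordinates of $Z$ are independent Gaussian processes. Their conditional variance at time $t$ is
\[
v_t=\sup_u\frac{u(t)^2}{\int u'^2+\lambda^{-1}\sum_iu(ih)^2},
\]
where $u\in H^1$ vanishes at $0$ and $\bar t$. A tent function of half-width $h^{1/2}$ shows that $v_t\ge ch^{1/2}$ on $[h^{1/2},\bar t-h^{1/2}]$.

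Let $Z'$ be a conditionally independent copy of $Z$, and let $\Sigma(t,t')$ be the variance of one coordinate of $Z_t-Z'_{t'}$. It equals $v_t+v_{t'}$ plus the variance of the increment of the conditional mean. Hence $\Sigma(t,t')\ge v_t$ and $2\Sigma(t,t')\ge|t-t'|$. Let $G$ be a real trigonometric polynomial with spectrum in $\{|\eta|\ge\kappa\}$. Since $Z_0$ is uniform,
\[
\E_0\big[\E_0[G(Z_t)|\mathcal O]\,\E_0[G(Z_{t'})|\mathcal O]\big]
=\sum_\eta|[G]_\eta|^2e^{-|\eta|^2\Sigma(t,t')/2}
\le\|G\|^2e^{-\kappa^2(|t-t'|/8+v_t/4)} .
\]
Apply this to $\triangle^2g$ and to the components of $\nabla g$ in \eqref{lin}. Using $\kappa^4h\ge1$ and the orthogonality of the $\tilde O_i$, we get
\[
\E_0[(\E_0[\mathcal L|\mathcal O]-1)^2]\le C\epsilon^2\kappa^{2-2r}\big(h^{1/2}+e^{-c\kappa^2h^{1/2}}\big).
\]
As $T\kappa^{2-2r}\le N\kappa^d$, the total divergence is at most $C\epsilon^2\kappa^dN(h^{1/2}+e^{-c\kappa^2h^{1/2}})$. This is at most $C\epsilon^2\kappa^d$ when $\kappa^2h^{1/2}$ is a large multiple of $\log(e+N)$. Fano's inequality concludes.
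\end{proof}

For larger $N$, revealing values of $Z$ gives away too much. The next lemma treats the whole path at once.

\begin{lemma}\label{phase}
Let $\chi\ge1$, and let $\gamma:[0,t_1]\to[1/2,1]$ be piecewise continuous. Let $(G_t)_{0\le t\le t_1}$ satisfy $G_{t_1}\sim N(0,2)$ and, run backwards in time, be the diffusion with generator $\partial_x^2-\gamma(t)x\partial_x$. Let $\mathfrak m$ be Lebesgue measure on $[0,t_1]$ plus finitely many atoms. Let $f_t$ be real $2\pi$-periodic functions, piecewise continuous in $t$, whose derivatives of each order are uniformly bounded. Put
\[
\mathcal L(\varphi)=\E\exp\int f_t(\chi G_t+\varphi)\,\mathfrak m(\mathrm dt).
\]
There are absolute constants $c_0,C_0>0$ such that the condition
\begin{equation}\label{small}
\chi\sup_t\int_{[t,t+1]}\sum_{l\in\Z}\jb l\,|[f_{t'}]_l|\,\mathfrak m(\mathrm dt')\le c_0
\end{equation}
implies $|\log\mathcal L(\varphi)-\log\mathcal L(\varphi')|\le C_0(1+t_1)e^{-\chi^2/8}$ for all $\varphi,\varphi'$.
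\end{lemma}

\begin{proof}
All constants in this proof are absolute. For $t>t_1$ put $\gamma(t)=1/2$ and $f_t=0$; the invariant law for this value of $\gamma$ is $N(0,2)$. The propagator of $\partial_t=\partial_x^2-\gamma(t)x\partial_x$ acts by
\[
\mathsf Q_{t',t}\,e^{\ii\xi x}=\exp\Big(-\int_{t'}^t\xi_a^2\dd a\Big)e^{\ii\xi_tx},\qquad
\xi_a=\xi\exp\Big(-\int_{t'}^a\gamma\Big).
\]
Put $F_t(x,\varphi)=f_t(\chi x+\varphi)$. Let
\[
\mathsf S_t(x,\varphi)=\log\E\Big[\exp\int_{[0,t]}F_{t'}(G_{t'},\varphi)\,\mathfrak m(\mathrm dt')\,\Big|\,G_t=x\Big],
\]
where for $t>t_1$ the backward diffusion is started at time $t$. Then $\mathsf S_t\to\log\mathcal L$ pointwise as $t\to\infty$. By the Feynman--Kac and Duhamel formulas, $u_t=\partial_x\mathsf S_t$ satisfies
\begin{equation}\label{HJ}
\mathsf S_t=\int_{[0,t]}\mathsf Q_{t',t}F_{t'}\,\mathfrak m(\mathrm dt')+\int_0^t\mathsf Q_{t',t}(u_{t'}^2)\dd t'.
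\end{equation}

Let $W(y)=\frac\chi4\min\{|y|,\chi/2\}$. For $F(x,\varphi)=\sum_le^{\ii l\varphi}\int e^{\ii\xi x}\pi_l(\mathrm d\xi)$, with complex measures $\pi_l$, define
\[
\|F\|_*=\sum_l\int e^{W(\xi-l\chi)}\,|\pi_l|(\mathrm d\xi).
\]
Since $W$ is subadditive, this is a Banach algebra norm. The modes of $F_t$ have $\xi=l\chi$, so they have weight one.

The key inequality is
\[
\frac{\mathrm d}{\mathrm da}W(\xi_a-l\chi)\le\frac{\xi_a^2}2 .
\]
For $l=0$ the left side is nonpositive. For $l\ne0$ it vanishes unless $|\xi_a-l\chi|\le\chi/2$. In that case $|\xi_a|\ge\chi/2$, and the left side is at most $\chi|\xi_a|/4\le\xi_a^2/2$.

Thus half of the damping in $\mathsf Q_{t',t}$ pays for the change of weight. The other half is at most $\exp(-\xi_t^2(e^{t-t'}-1)/2)$, because $\gamma\ge1/2$. It follows that
\begin{gather*}
\|\mathsf Q_{t',t}F\|_*\le\|F\|_*\qquad(t'\le t\le\infty),\\
\|\partial_x\mathsf Q_{t',t}F\|_*\le\min\big\{e^{-(t-t')/2}\|\partial_xF\|_*,\ (e^{t-t'}-1)^{-1/2}\|F\|_*\big\}.
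\end{gather*}
The same bounds hold in the supremum norm, by the Gaussian form of the kernel.

Differentiate \eqref{HJ} in $x$. This gives a fixed-point equation for $u$, which we consider in the norm $\sup_te^{(t-t_1)_+/4}\|u_t\|_*$. By \eqref{small}, the forcing term has norm at most $Cc_0$. The quadratic term comes from a bounded bilinear map, since $\int_0^\infty e^{a/4}(e^a-1)^{-1/2}\dd a<\infty$. For small $c_0$, Picard iteration therefore converges to a solution of norm at most $Cc_0$.

This solution is $\partial_x\mathsf S_t$. Indeed, given $G_t=x$, the variable $G_{t'}$ is affine in $x$ with slope at most $e^{-(t-t')/2}$. Hence $\|\partial_x\mathsf S_t\|_\infty\le Cc_0$ for all $t$. The equation is also a contraction on this ball for the supremum norm, so the two solutions coincide.

Let $t\to\infty$ in \eqref{HJ}. We obtain $\|\log\mathcal L\|_*\le C(1+t_1)$. The function $\log\mathcal L$ does not depend on $x$, so each of its modes with $l\ne0$ has weight $e^{W(l\chi)}=e^{\chi^2/8}$. This proves the lemma.
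\end{proof}

\begin{proposition}\label{lowC}
If $N\ge h^{-1/2}$, then $\mathfrak R_n\gtrsim\big(h^{1/2}/\log(e+N)\big)^r$.
\end{proposition}

\begin{proof}
Here $\log(e+N)\asymp\log n$, because $n=Nh^{-(2r+d+2)/4}$. In \eqref{Z} take $f(x)=-\cos(\kappa x^{(1)}+\varphi)$, with an integer $\kappa$ and $\varphi\in\{0,\pi\}$. It suffices to show that the two laws of $(O,\tilde O)$ merge in total variation for some $\kappa$ with $\kappa^2h^{1/2}\asymp\log n$. Only the first coordinate depends on $\varphi$, so we may assume that $d=1$.

We have $\mathfrak b=\Phi'$ with $\Phi=-\frac12\log(1+g'')$. Hence the density of $(O,\tilde O)$ with respect to $P_0$ is the conditional $P_0$-expectation of
\begin{multline}\label{LR}
\exp\Big\{\Phi(Z_T)-\Phi(Z_0)-\frac12\int_0^T(\Phi''+\Phi'^2)(Z_t)\dd t\\
+\frac1\lambda\sum_{i=0}^n\Big(\tilde O_i\,g'(Z_{ih})-\frac12g'(Z_{ih})^2\Big)\Big\}.
\end{multline}
Every term in the exponent is a periodic function of $\kappa Z_t+\varphi$ at a single time $t$.

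Let $v\asymp h^{1/2}$ be the positive root of $v(v+h)=\lambda h$, and let $Z_0\sim N(0,v+h)$. Under $P_0$, the variance $v(t)$ of the Kalman filter for $Z_t$ given $O$ equals $v$ after each observation. It then increases linearly to $v+h$ before the next one. By the Gaussian backward recursion, $Z-\E_0[Z|O]$ is independent of $O$ and has variance $v$ at time $T$. Run backwards, it has generator $\frac12\partial_x^2-v(t)^{-1}x\partial_x$.

Measure time in units of $v$ and space in units of $(v/2)^{1/2}$. For fixed $(O,\tilde O)$, the density then has the form $\mathcal L(\varphi)$ of Lemma \ref{phase}, with
\[
\chi=\kappa(v/2)^{1/2},\qquad t_1=T/v\le n,\qquad \gamma=v/v(\cdot)\in[1/2,1].
\]
The conditional mean of $Z$ only translates the functions $f_t$.

Choose the least $\kappa$ with $\chi^2\ge16\log n$. Under both hypotheses, $\max_i|\tilde O_i|\le C(\log n)^{1/2}$ with probability tending to one. On this event, \eqref{LR} shows that the left side of \eqref{small} is at most
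\[
C\chi\big\{\kappa^{-r}+v\kappa^{2-r}+(v/h)\kappa^{-r-1}(\log n)^{1/2}\big\}\le C\kappa^{3-r}\to0 .
\]
Lemma \ref{phase} then gives $|\log\mathcal L(0)-\log\mathcal L(\pi)|\le C/n$ on that event. So the total variation distance tends to zero, and the two-point bound gives $\mathfrak R_n\gtrsim\kappa^{-2r}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
If $N\le1$, the second term of \eqref{rate} is at most the first. Hence Propositions \ref{lowA}, \ref{lowB} and \ref{lowC} prove part (2).

For part (1), let $\theta$ be the true parameter and put $\DD=\DD(\hat\theta_n,\theta)$. Write $\delta$ for the value of a quantity at $\hat\theta_n$ minus its value at $\theta$. Write $\hat\cc_q$ for $\cc_q$ at $\hat\theta_n$, and $\rho^q$ for the extrapolated remainder $\mathcal E[\rho^q]$. Since $\mathcal E1=1$, we have $S^q=\Pi_K(\cc_q\nu)+\rho^q$. Lemmas \ref{stab} and \ref{extrap} give
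\[
\|\delta\rho^q\|\le C\gamma_2K^{\iota_q}(\DD+K^{-r}).
\]
The definitions of $\Psi^q$ and $\beta_\eta$ yield, for $q=1,2$,
\begin{align*}
\Psi^q(\theta)-\Psi^q(\hat\theta_n)
&=\Pi_{K_0}\big\{\delta S^q-\hat\cc_q\,\delta S^0+\delta\cc_q\,(\hat S^0-S^0(\theta))\big\}\\
&=\Pi_{K_0}\Big\{\delta\cc_q\,\mu+\hat\cc_q(1-\Pi_K)\delta\nu+\delta\rho^q-\hat\cc_q\,\delta\rho^0+\sum_\eta\beta_\eta\,\delta\cc_q\,\ee_\eta\Big\}.
\end{align*}
Only frequencies of $\hat\cc_q$ above $K/2$ contribute to the second term, so its norm is at most $CK^{\iota_q-r}$. For the last term, $\|\Pi_{K_0}(\delta\cc_q\ee_\eta)\|$ is at most $\|\delta\cc_q\|$ for all $\eta$, and at most $C|\eta|^{1-r}\le C\jb\eta^{-d-2}$ for $|\eta|>2K_0$. The last term therefore has norm at most $C\,\Xi\,(K_0^{d+2}\|\delta\cc_q\|+1)$.

These estimates bound $\|\Pi_{K_0}(\delta\cc_q\,\mu)\|$. Apply Lemma \ref{sampling} to the components of $\delta A$ and $\delta b$, and use $\mathbb H_n(\hat\theta_n)\le\mathbb H_n(\theta)$. We obtain
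\[
\DD\le C\big\{\mathbb H_n(\theta)+\Xi+K_0^{-r}+\mathcal R_r+K^{-1}\mathcal R_{r-1}\big\}+C\big(\gamma_2+K_0^{d+2}\,\Xi\big)\DD,
\]
where $C$ does not depend on $\gamma_1$ or $\gamma_2$.

Choose $\gamma_2$ with $C\gamma_2\le1/4$. On the event $CK_0^{d+2}\Xi\le1/4$, the last term is absorbed into the left side. By Lemma \ref{stoch} and $r>d+4$, the complementary event has probability $O(K_0^{-l})$ for every $l$, and $\DD$ is bounded. Lemmas \ref{sampling} and \ref{stoch} now give
\[
\|\DD\|_m\lesssim K_0^{-r}+T^{-r/d_*}+K^{-1}T^{-(r-1)/d_*}\lesssim K_0^{-r}+T^{-r/d_*}\lesssim\rn .
\]
All constants are uniform over [A1] and [A2], and $\|\hat A_n-A\|\le\DD$. This proves part (1).
\end{proof}

\end{document}
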